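\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Classifying Spectral Adjacency Functions\\ for Generalized Graph Propagation}
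\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressiveness of a generalized propagation neural network (\textbf{GPNN}), such as a graph transformer, is set by its adjacency functions. This study determines which choices are stronger than which when they are \emph{spectral}: arbitrary functions of the random walk matrix, supplied together with the edge and self indicators. Expressiveness here means the power to distinguish connected non-bipartite graphs in exact arithmetic.
\textbf{Firstly}, we attach a \emph{hull} to every set of filters. We prove that one design is at least as expressive as another if and only if each adjacency function of the second lies in the hull of a \emph{single} adjacency function of the first. Thus an encoding can either be read off an available one entry by entry, given the degrees and the number of edges, or it separates in one layer two regular graphs that the available ones confuse at every depth.
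\textbf{Secondly}, we compute the hull in the standard cases. Random walk powers, PageRank kernels with rational damping, resistance and higher harmonic distances, and the shortest-path distance are all independent: none is subsumed by finitely many of the others. Rotating spectral adjacency functions across layers matches their concatenation only when one of them already matches it alone. This refutes an equivalence asserted in the original analysis of GPNNs.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A graph transformer learns about its input graph through a table of features indexed by vertex pairs. \citet{lin2024} call the map that produces this table the \emph{adjacency function}. They cast many graph models as generalized propagation neural networks (GPNNs), and they bound the expressiveness of a GPNN by a color refinement that depends only on its adjacency functions. Many tables in use are spectral. Examples are relative random walk probabilities (RRWP) \citep{ma2023}, PageRank and heat kernels \citep{gasteiger2019}, resistance distances \citep{zhang2023} and eigenprojections \citep{zhang2024}.

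This leaves the designer with two questions. The first is which adjacency functions are stronger than which. Comparing tables entry by entry does not obviously answer it, because a deep network computes much that its table does not contain. Message passing, for instance, applies every polynomial of the random walk matrix to its features although it sees only the edges. Earlier work has compared particular pairs of encodings (see Appendix~\ref{app:related}), but we know of no general criterion.

The second question is whether a table can be split among layers. Proposition~2.2 of \citet{lin2024} bounds a network that rotates through several adjacency functions by one that sees them all at once. That bound is correct. Its proof also asserts that the two are equally powerful, which would allow a network to process a wide encoding one channel at a time.

We answer both questions for adjacency functions that consist of the edge and self indicators and any set of functions of the random walk matrix. We impose no regularity on these functions. Comparisons are over connected non-bipartite graphs of all sizes.

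Firstly, we prove that the \textbf{entrywise comparison is the whole answer} (Theorem~\ref{thm:main}). A design subsumes an encoding if and only if one of its adjacency functions determines that encoding pair by pair, given degree information. Otherwise no depth, width or number of heads compensates. The failure persists if the network also receives shortest-path distances, all diagonal spectral features and any fixed number of lowest Laplacian eigenprojections (Theorem~\ref{thm:sep}).

Secondly, we make the criterion explicit. For finitely many filters that are rational functions with rational coefficients and no pole in $[-1,1)$, it is \textbf{inclusion of linear spans}. The usual encodings are therefore mutually independent (Corollary~\ref{cor:indep}). We also show that a single spectral adjacency function determines the sum of all shortest-path distances only if it subsumes every spectral adjacency function (Theorem~\ref{thm:dist}). Finally, rotation equals concatenation only when the rotation is unnecessary (Corollary~\ref{cor:dynamic}). It already falls short on graphs with 16 vertices.

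The proof uses the parity gadget of \citet{cai1992}. The main step is an exact inverse spectral construction. It replaces each connection in that gadget by a \emph{wire} that is invisible to one prescribed set of filters and visible to another.

\section{Spectral Propagation}
\label{sec:framework}
This section defines the \textbf{design space} that we classify and its \textbf{expressiveness} order.

\paragraph{Preliminary} Graphs $G=(\V,\mathcal E)$ are finite, simple, undirected and carry constant input features. We call a graph \emph{admissible} if it is connected and non-bipartite. We write $\bA$ for the adjacency matrix, $d_v$ for the degrees, $\bM=\mathbf D^{-1}\bA$ for the random walk matrix and $\fm(u)=d_u/\sum_w d_w$ for its stationary measure. The shortest-path distance is $\dist$, and $\ms{\cdot}$ denotes a multiset. The \emph{histogram} of a function on $\V\times\V$ is the multiset of its values.

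\paragraph{GPNNs} In a GPNN, a head with adjacency function $c$ computes
\begin{equation}\label{eq:gpnn}
m_v^{l+1}=\sum_{u\in\V} C_l\big(h_v^l,h_u^l,c(v,u)\big)\,M_l(h_u^l),
\end{equation}
where $C_l$ is the scalar connectivity function and $M_l$ is the message function. The next state $h_v^{l+1}$ is a function of $h_v^l$ and the messages of all heads. Only vertex states pass between layers.

\subsection{Spectral Design Space}
A \emph{filter} is any function $f:[-1,1]\to\R$. We denote its variable by $\lambda$. Since $\bM$ is diagonalizable with spectrum in $[-1,1]$, the matrix $f(\bM)$ is well defined.

\begin{definition}\textbf{(Banks and designs)}
A \emph{bank} is a set $F$ of filters, finite or infinite. Its adjacency function is
\[
c_F(v,u):=\big(\delta_{vu},\ \bA_{vu},\ (f(\bM)_{vu})_{f\in F}\big).
\]
A \emph{design} is a finite nonempty list $\fF=(F_1,\dots,F_p)$ of banks. A GPNN \emph{has design} $\fF$ if every head of every layer uses one of $c_{F_1},\dots,c_{F_p}$.
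\end{definition}

\paragraph{Static vs.\ Dynamic} A design with one bank is \emph{static}. A network that rotates through several banks is \emph{dynamic}, and its \emph{concatenation} is the static design $(F_1\cup\dots\cup F_p)$.

\paragraph{Examples} RRWP with powers up to $K$ corresponds to $\{\lambda^2,\dots,\lambda^K\}$. The PageRank and heat kernels are the filters $(1-\theta\lambda)^{-1}$ and $e^{-\tau(1-\lambda)}$. Filters of the normalized Laplacian differ from ours by a change of variable and degree factors. The indicators of single points give the eigenprojections.

\subsection{Expressiveness of a Design}
Start from a constant coloring $\chi^0$ and set
\begin{equation}\label{eq:cr}
\chi^{t+1}(v):=\Big(\chi^t(v),\ \big(\ms{(\chi^t(u),c_{F_i}(v,u)):u\in\V}\big)_{i=1}^p\Big).
\end{equation}

\begin{definition}\textbf{(Expressiveness order)}
Two graphs are \emph{$\fF$-equivalent} if they have the same multiset $\ms{\chi^t(v):v\in\V}$ for every $t$. We write $\fF\succeq\fF'$ if any two $\fF$-equivalent admissible graphs are $\fF'$-equivalent.
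\end{definition}

This is the distinguishing power of the networks, by the standard argument \citep{xu2019,zhang2023,lin2024}.

\begin{proposition}\textbf{(Refinement)}\label{prop:cr}
Two graphs are $\fF$-equivalent if and only if every GPNN with design $\fF$ gives them the same multiset of final states. It suffices to test GPNNs that use one bank per layer, in rotation.
\end{proposition}

The refinement (\ref{eq:cr}) records one multiset for each bank. The concatenation records their joint multiset, which the separate ones need not determine. This is the step that fails in the proof of equivalence in \citet{lin2024}.

\begin{proposition}\textbf{(A small counterexample)}\label{prop:small}
There are two admissible graphs on $16$ vertices that are equivalent under $(\{\lambda^2\},\{\lambda^3\},\dots,\{\lambda^K\})$ for every $K\ge2$, but are distinguished by one round of $(\{\lambda^2,\lambda^3\})$.
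\end{proposition}

The two propositions are proved in Appendices~\ref{app:cr} and~\ref{app:small}.

\section{The Hull of a Filter Bank}
\label{sec:hull}
An entry $f(\bM)_{vu}$ is a linear functional of the filter $f$. The hull of a bank is defined by duality with functionals of this kind.

\subsection{Construction of the Hull}
\begin{definition}\textbf{(Probe)}
A \emph{probe} is a functional on filters of the form
\[
\varphi(f)=\bp^{\top}f(S)\,\bq,
\]
where $S$ is a rational symmetric matrix with spectral norm $\|S\|<1$ and $\bp,\bq$ are rational vectors. The \emph{order} of a nonzero probe is the least $\ell$ with $\varphi(\lambda^\ell)\ne0$.
\end{definition}

Taking direct sums shows that the probes form a vector space over $\Q$. Each probe is a finite linear combination of evaluations at points of $(-1,1)$, so the order exists by polynomial interpolation. Diagonal matrices $S$ give all rational combinations of evaluations at rational points.

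\begin{definition}\textbf{(Hull)}
Let $F^\perp$ be the set of probes that vanish on $F\cup\{1,\lambda\}$. The \emph{hull} of $F$ is
\[
\hull(F):=\{g:\ \varphi(g)=0\text{ for all }\varphi\in F^\perp\}.
\]
We call $F$ \emph{complete} if $F^\perp=\{0\}$, that is, if its hull contains every filter.
\end{definition}

\subsection{Properties of the Hull}
We call a bank \emph{rational} if it is finite and its filters are continuous on $[-1,1)$ and take rational values at the rational points of $(-1,1)$.

\begin{proposition}\label{prop:hull}
The hull has the following properties.
\begin{itemize}[itemsep=0pt]
\item (Entrywise decoding) If $F'\subseteq\hull(F)$, there is a function $\Psi$ such that
\begin{equation}\label{eq:decode}
c_{F'}(v,u)=\Psi\big(c_F(v,u),\,d_v,\,\fm(u)\big)
\end{equation}
for all vertex pairs of all admissible graphs.
\item (Span) Let $F$ be rational and let $g$ be continuous on $[-1,1)$. Then $g\in\hull(F)$ if and only if $g$ agrees on $[-1,1)$ with a real linear combination of $1$, $\lambda$ and the filters in $F$.
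\item (Completeness) The bank $\{e^{-\tau(1-\lambda)}\}$ is complete for algebraic $\tau>0$. The bank $\{(1-\theta\lambda)^{-1}\}$ is complete for transcendental $\theta\in(0,1)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:hull}. The last property shows why linear spans cannot classify arbitrary filters: in exact arithmetic, one real number can store the whole spectral description of a vertex pair.

\section{The Expressiveness Order}
\label{sec:main}
\subsection{Classification and Separation}
\begin{theorem}\textbf{(Classification)}\label{thm:main}
For designs $\fF=(F_1,\dots,F_p)$ and $\fF'=(F'_1,\dots,F'_{p'})$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\fF\succeq\fF'$.
\item For every $j$ there is an $i$ with $F'_j\subseteq\hull(F_i)$.
\item For every $j$ there is an $i$ such that, on admissible graphs, $c_{F'_j}(v,u)$ is a fixed function of $c_{F_i}(v,u)$, $d_v$ and $\fm(u)$.
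\end{enumerate}
When they hold, the colors after $t+2$ rounds of $\fF$ determine the colors after $t$ rounds of $\fF'$ on admissible graphs.
\end{theorem}

A simulation therefore costs at most two extra rounds or is impossible. The substantial implication is (a)$\Rightarrow$(b), which we prove in a stronger form. By the \emph{diagonal data} of $(v,u)$ we mean the values $f(\bM)_{vv}$ and $f(\bM)_{uu}$ for all filters $f$.

\begin{theorem}\textbf{(Separation)}\label{thm:sep}
Let $\fF=(F_1,\dots,F_p)$ be a design, let $F'$ be a bank contained in none of the sets $\hull(F_i)$, and let $k\ge1$. There are a filter $g\in\spn F'$ and admissible regular graphs $G_+,G_-$, of the same size and degree, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The graphs are $\fF$-equivalent. They remain so if every $c_{F_i}(v,u)$ is extended by the diagonal data, by $\dist(v,u)$, and by the $(v,u)$ entries of the eigenprojections for the $k$ smallest Laplacian eigenvalues, counted with multiplicity.
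\item Their histograms of $g(\bM)_{vu}$ differ. So do their histograms of $g(\bM)_{vv}+g(\bM)_{uu}-2g(\bM)_{vu}$.
\end{enumerate}
\end{theorem}

The shortest-path encoding of Graphormer \citep{ying2021} is not given by a filter, but the same construction decides when a bank subsumes it. Recall that the \emph{Wiener index} is $\frac12\sum_{v,u}\dist(v,u)$.

\begin{theorem}\textbf{(Shortest paths)}\label{thm:dist}
Suppose that $\fF$ consists of one incomplete bank, or of finitely many rational banks. Then there are admissible regular graphs, of the same size and degree, that are $\fF$-equivalent even with the diagonal data but have different Wiener indices. In contrast, if $F$ is complete, then on admissible graphs $\dist(v,u)$ is a function of $c_F(v,u)$, $d_v$ and $\fm(u)$.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Hiding a Parity in Wires}
Here is the idea. Two groups of vertices are joined by several wires, and each wire carries a sign. Relabeling vertices flips any two signs, so only the product of the signs matters. This product is $+1$ in $G_+$ and $-1$ in $G_-$.

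We build wire $i$ so that, between its ends, a filter $f$ records a multiple of $\varphi_i(f)$, where $\varphi_i\in F_i^\perp$. A layer that uses $F_i$ then misses sign $i$ and learns nothing about the product. Different layers miss different signs. They cannot combine what they see, because it concerns vertex pairs and only vertex states are passed on. A bank that responds to every wire sees the product at once.

The difficulty is to realize an arbitrary probe \emph{exactly} in the random walk of a simple unweighted graph. Approximation is useless for color refinement, and attaching a gadget to a graph normally moves its eigenvalues. Appendices~\ref{app:linalg} and~\ref{app:wire} solve this problem for rational weights. Appendix~\ref{app:blowup} removes the weights without revealing the signs.

\section{Navigating the Choice of Adjacency Functions}
\label{sec:design}
\subsection{Designs Across Layers}
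By Theorem~\ref{thm:main}, a design subsumes a static design only if one of its banks does. This gives the first corollary.

\begin{corollary}\textbf{(Dynamic vs.\ static)}\label{cor:dynamic}
A design $(F_1,\dots,F_p)$ is as expressive as its concatenation if and only if some static design $(F_i)$ is.
\end{corollary}

The next one follows from Theorem~\ref{thm:main}, the Span property and the linear independence of monomials.

\begin{corollary}\textbf{(Random walk channels)}\label{cor:rrwp}
Let all banks of $\fF$ and $\fF'$ be subsets of $\{\lambda^2,\dots,\lambda^K\}$. Then $\fF\succeq\fF'$ if and only if each bank of $\fF'$ is a subset of a bank of $\fF$. Moreover, any design of rational banks that is at least as expressive as $(\{\lambda^2,\dots,\lambda^K\})$ has a bank with at least $K-1$ filters.
\end{corollary}

For example, rotating through all proper subsets of these channels is strictly weaker than seeing the channels together.

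\subsection{Designs of a Single Adjacency Function}
Let $\mathbf L^\dagger$ be the pseudoinverse of $\mathbf D-\bA$. The squared $k$-harmonic distance \citep{black2024b} is $(\mathbf 1_v-\mathbf 1_u)^\top(\mathbf L^\dagger)^k(\mathbf 1_v-\mathbf 1_u)$. For $k=1$ it is the resistance distance.

\begin{corollary}\textbf{(Independence)}\label{cor:indep}
Consider the following encodings: the powers $\bM^k$ for $k\ge2$, the kernels $(\mathbf I-\theta\bM)^{-1}$ for rational $\theta\in(0,1)$, the squared $k$-harmonic distances for $k\ge1$, and $\dist$. Choose one of them and finitely many others. There are two admissible regular graphs on which the chosen one has different histograms, but which no GPNN can distinguish using the others, concatenated with the edge and self indicators.
\end{corollary}

\begin{proof}
Put $r_k(\lambda)=(1-\lambda)^{-k}$ for $\lambda<1$ and $r_k(1)=0$. On a $d$-regular graph, the squared $k$-harmonic distance is
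\[
d^{-k}\big(r_k(\bM)_{vv}+r_k(\bM)_{uu}-2r_k(\bM)_{vu}\big).
\]
The monomials, the $r_k$ and the functions $(1-\theta\lambda)^{-1}$ are linearly independent by partial fractions, and finitely many of them form a rational bank. If the chosen encoding is $\dist$, apply Theorem~\ref{thm:dist}. Otherwise apply the Span property and Theorem~\ref{thm:sep}.
\end{proof}

In particular, resistance distance, shortest-path distance and RRWP with any fixed $K\ge2$ are pairwise incomparable, and no two of them together subsume the third.

\section{Conclusion and Future Work}
\label{sec:conclusion}
We determined the expressiveness order of GPNNs whose adjacency functions consist of the edge and self indicators and filters of the random walk matrix. On connected non-bipartite graphs it is inclusion of hulls, one bank at a time. For rational banks it can be decided by linear algebra.

The theorems concern exact distinguishability over all graph sizes. Apart from Proposition~\ref{prop:small}, our separating graphs are very large, and their least possible size is open. We have not classified general filters of the unnormalized adjacency matrix, or nonlinear encodings such as thresholded diffusions. A model that keeps pair states across layers can rebuild the concatenation, so Corollary~\ref{cor:dynamic} does not limit it. The corollary is a reason to keep such states.

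\appendix

\section{Detailed Proofs for Probes and Hulls}

\subsection{Rational Linear Algebra}\label{app:linalg}
If $Q$ is an isometry and $SQ=QT$ for self-adjoint $S$ and $T$, then $f(S)Q=Qf(T)$ by polynomial interpolation. Hence $\langle Q\bp,f(S)Q\bq\rangle=\langle\bp,f(T)\bq\rangle$. We use this without further mention.

\begin{lemma}\textbf{(Rational bases)}\label{lem:bases}
Every orthonormal family in $\Q^n$ extends to an orthonormal basis of $\Q^n$. These extensions are dense among its extensions to orthonormal bases of $\R^n$.
\end{lemma}
\begin{proof}
A real orthogonal matrix is a product of reflections. Approximating their normals by rational vectors shows that rational orthogonal matrices are dense in the orthogonal group. If $\bp\neq e_1$ is a rational unit vector, the reflection with normal $\bp-e_1$ is rational and sends $\bp$ to $e_1$. By induction, a rational orthogonal matrix sends the given family to $e_1,\dots,e_k$. Now use density in the remaining coordinates.
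\end{proof}

\begin{lemma}\textbf{(Symmetrization)}\label{lem:sym}
Let $E$ be an $n$-dimensional space over $\Q$ with a rational positive definite inner product, and let $T$ be self-adjoint on $E$. There are a rational symmetric matrix $S$ of size $4n$ with $\|S\|=\|T\|$, and a linear isometry $Q:E\to\Q^{4n}$ with $SQ=QT$.
\end{lemma}
\begin{proof}
Take an orthogonal basis of $E$, with squared norms $\mu_i$. By Lagrange's theorem, $\mu_i$ is a sum of four rational squares. Multiplication by the corresponding quaternion is a rational $4\times4$ matrix $H_i$ with $H_i^\top H_i=\mu_i\mathbf I$. So $\bigoplus_iH_i$ is an isometry from $E\otimes\Q^4$ onto $\Q^{4n}$. Let $S$ be the image of $T\otimes\mathbf I$ under this identification, and let $Q$ be the restriction to $E\otimes e_1$.
\end{proof}

\begin{lemma}\textbf{(Dilation)}\label{lem:dil}
Every probe can be written as $\bp^\top f(S)\bq$, with rational data and $S$ symmetric, so that $\sum_y|S_{xy}|<1$ for every $x$.
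\end{lemma}
\begin{proof}
Start from any representation, with a matrix $S_0$ of size $n$ and eigenvalues $\lambda_1,\dots,\lambda_n\in(-1,1)$. For small rational $\kappa>0$, the real symmetric matrix
\[
W=\bigotimes_{i=1}^n\frac12\begin{pmatrix}1+\lambda_i&1-\lambda_i\\1-\lambda_i&1+\lambda_i\end{pmatrix}-\kappa\,2^{-n}\mathbf 1\mathbf 1^\top
\]
has positive entries and row sums $1-\kappa$. Its eigenvalues are $1-\kappa$ and the products $\prod_{i\in A}\lambda_i$ over nonempty $A\subseteq\{1,\dots,n\}$.

Let $\wedge^kS_0$ be the matrix of $k\times k$ minors of $S_0$. The matrix
\[
Z=(1-\kappa)\oplus S_0\oplus\wedge^2S_0\oplus\dots\oplus\wedge^nS_0
\]
is rational and symmetric, and it has the same eigenvalues as $W$ with the same multiplicities. So $W=OZO^\top$ for a real orthogonal $O$. By Lemma~\ref{lem:bases}, there is a rational orthogonal $O'$ so close to $O$ that $S=O'ZO'^\top$ has absolute row sums below $1$. The columns of $O'$ that correspond to the block $S_0$ form a rational isometry $Q$ with $SQ=QS_0$.
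\end{proof}

\subsection{Proof of Proposition~\ref{prop:hull}}\label{app:hull}
\textbf{Entrywise decoding.} Let $G$ be admissible. The matrix $\bM$ is self-adjoint for $\langle h,h'\rangle_\fm=\sum_w\fm(w)h(w)h'(w)$. On the rational functions of mean zero it has norm below $1$. With $\bar{\mathbf 1}_u=\mathbf 1_u-\fm(u)\mathbf 1$,
\[
f(\bM)_{vu}=f(1)\,\fm(u)+\varphi_{G,v,u}(f),\qquad
\varphi_{G,v,u}(f):=\frac{\langle\bar{\mathbf 1}_v,f(\bM)\bar{\mathbf 1}_u\rangle_\fm}{\fm(v)}.
\]
By Lemma~\ref{lem:sym}, $\varphi_{G,v,u}$ is a probe. Suppose that two triples $(G,v,u)$ have the same $c_F(v,u)$, $d_v$ and $\fm(u)$. They then share $\delta_{vu}$ and $\bM_{vu}=\bA_{vu}/d_v$, so the difference of their probes lies in $F^\perp$. This difference vanishes on $F'$. Hence the two triples have the same $c_{F'}(v,u)$, and $\Psi$ is well defined.

\textbf{Span.} Probes evaluate filters only in $(-1,1)$, which proves the ``if'' part. For the converse, let $V$ be the real span of $F\cup\{1,\lambda\}$, as functions on $[-1,1)$. Choose a basis $f_1,\dots,f_k$ of $V$ from this set. By continuity, these functions are independent on $\Q\cap(-1,1)$. So there are points $y_1,\dots,y_k$ in that set at which their evaluation matrix is invertible. This matrix is rational. Hence there are rational combinations $b_1,\dots,b_k$ of the $f_i$ such that $f=\sum_if(y_i)b_i$ for all $f\in V$.

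For rational $y\in(-1,1)$, the probe $f\mapsto f(y)-\sum_ib_i(y)f(y_i)$ lies in $F^\perp$. If $g\in\hull(F)$, it follows that $g=\sum_ig(y_i)b_i$ at all these points. By continuity the identity holds on $[-1,1)$.

\textbf{Completeness.} A probe has the form $\varphi(f)=\sum_ia_if(\lambda_i)$, with algebraic $a_i$ and distinct algebraic $\lambda_i$. By the Lindemann--Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers \citep[Theorem~1.4]{baker1975}. So $\varphi(e^{-\tau(1-\lambda)})=0$ forces $\varphi=0$.

Next, $\bp^\top(\mathbf I-\theta S)^{-1}\bq$ is a rational function of $\theta$ with rational coefficients. If it vanishes at a transcendental point, it vanishes identically. Its Taylor coefficients $\varphi(\lambda^k)$ are then all zero, so $\varphi=0$. \qed

\subsection{Realizing a Probe by a Wire}\label{app:wire}
The \emph{support} of a symmetric matrix is the graph of its nonzero off-diagonal entries.

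\begin{lemma}\textbf{(Wire)}\label{lem:wire}
Let $\varphi$ be a nonzero probe of order $\ell\ge2$, and let $0<\eta<1$. There is a rational symmetric matrix $B$, with two distinct indices $\alpha,\beta$ called terminals, such that:
\begin{enumerate}[label=(W\arabic*),itemsep=0pt,leftmargin=*]
\item all absolute row sums of $B$ are below $1$, and those at $\alpha$ and $\beta$ are below $\eta$;
\item for some $s>0$, we have $f(B)_{\alpha\beta}=s^2\varphi(f)$ for every filter $f$;
\item the support of $B$ is connected and has a unique shortest path from $\alpha$ to $\beta$. This path has length $\ell$, and the product of its entries has the sign of $\varphi(\lambda^\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\varphi(f)=\bp^\top f(S)\bq$ as in Lemma~\ref{lem:dil}, with $S$ of size $n$. Put $r=4(\ell+1)$ and fix a rational $\delta$ with $0<\delta<\eta/(2r)$. The rational parameter $s>0$ will be taken small, with everything else fixed.

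\emph{Step 1: an auxiliary block.} Let $J$ be the matrix on $\{0,\dots,\ell-1\}$ with $J_{i,i+1}=J_{i+1,i}=\delta$ and all other entries zero. Define polynomials by $U_{-1}=0$, $U_0=1$ and $\lambda U_i=\delta(U_{i-1}+U_{i+1})$. Then $U_i(J)e_0=e_i$ for $0\le i<\ell$. For a polynomial $h$, put
\[
\Lambda(h)=h(J)_{00}-s^2\,\bp^\top h(S)\bp .
\]
Let $Y$ be the space of rational polynomials of degree below $\ell$, with the form $\langle g,h\rangle=\Lambda(gh)$. At $s=0$ the basis $U_0,\dots,U_{\ell-1}$ is orthonormal, so the form is positive definite for small $s$.

Define a self-adjoint operator $C$ on $Y$ by $\langle g,Ch\rangle=\Lambda(\lambda gh)$. Then $Ch=\lambda h$ whenever $\deg h\le\ell-2$, and $\|C\|\to\|J\|\le2\delta$ as $s\to0$. Adjoin a vector $z$ orthogonal to $Y$, with $\langle z,z\rangle=1-s^2\|\bq\|^2$ and $Cz=0$. By Lemma~\ref{lem:sym}, we may regard $Y\oplus\Q z$ as a subspace of $\Q^r$, and $C$ as the restriction of a rational symmetric matrix $C'$ of the same norm. Set $T=S\oplus C'$ on $\Q^n\oplus\Q^r$.

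\emph{Step 2: the terminals.} Define
\[
\alpha_i=(s\,U_i(S)\bp,\ U_i)\quad(0\le i<\ell),\qquad \alpha=\alpha_0,\qquad \beta=(s\bq,\ z).
\]
These vectors are orthonormal, because $\langle\alpha_i,\alpha_j\rangle=(U_iU_j)(J)_{00}=\langle e_i,e_j\rangle$, $\langle\alpha_i,\beta\rangle=s^2\varphi(U_i)=0$ and $\langle\beta,\beta\rangle=1$. With $\alpha_{-1}=0$, they satisfy
\begin{align}
T\alpha_i&=\delta(\alpha_{i-1}+\alpha_{i+1})\qquad(0\le i\le\ell-2),\label{eq:w1}\\
\langle\alpha_{\ell-1},T\beta\rangle&=s^2\varphi(\lambda U_{\ell-1})=s^2\delta^{1-\ell}\varphi(\lambda^\ell),\label{eq:w2}\\
\langle\alpha,f(T)\beta\rangle&=s^2\varphi(f)+f(0)\langle U_0,z\rangle=s^2\varphi(f).\label{eq:w3}
\end{align}

\emph{Step 3: a change of basis.} The standard vectors $e_1,\dots,e_n$ of $\Q^n$ have inner products $O(s)$ with the $\alpha_i$ and $\beta$. Project them onto the orthogonal complement of this family and orthonormalize. This moves each of them by $O(s)$. By Lemma~\ref{lem:bases}, the family therefore extends to a rational orthonormal basis that contains vectors $e'_x=e_x+O(s)$ for $1\le x\le n$. The other $r$ basis vectors are orthogonal to all $e'_x$, so their components in $\Q^n$ are $O(s)$. The matrix of $T$ in this basis is
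\[
B=\begin{pmatrix}S+O(s)&O(s)\\O(s)&C''\end{pmatrix},\qquad |C''_{xy}|\le2\delta+o(1).
\]
The terminals index rows of the second block, and $2\delta r<\eta$. So (W1) holds for small $s$. Property (W2) is (\ref{eq:w3}).

By (\ref{eq:w1}), every path from $\alpha$ to $\beta$ in the support begins with $\alpha_0,\dots,\alpha_{\ell-1}$, along entries equal to $\delta$. By (\ref{eq:w2}), it can end in one more step. Finally, delete the components of the support that do not contain the terminals. This preserves (W1) and (W2) and gives (W3).
\end{proof}

\section{Detailed Proofs for Expressiveness}

\subsection{Color Refinement}\label{app:cr}
\begin{proof}[Proof of Proposition~\ref{prop:cr}]
By induction on (\ref{eq:gpnn}), $h_v^l$ is a function of $\chi^l(v)$. The same induction covers softmax normalization, since the normalizer depends only on the multiset recorded in (\ref{eq:cr}).

Conversely, fix two graphs. Only finitely many states and pair features occur on them in each layer. Use one head for each value of $c_{F_i}$, with the indicator of that value as its connectivity. Use one-hot messages and an injective update. The new state then determines the old state and $\ms{(h_u^l,c_{F_i}(v,u)):u\in\V}$. Rotating through the banks, the state after $pt$ layers determines $\chi^t(v)$.
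\end{proof}

Consider two graphs on the same vertex set, which is partitioned into \emph{cells}. We say that a pair feature $c$ is \emph{balanced} on the cells $(C,C')$ if the multiset $\ms{c(v,u):u\in C'}$ is the same for all $v\in C$ and for both graphs.

\begin{lemma}\label{lem:cells}
If each of the pair features $c_1,\dots,c_p$ is balanced on all pairs of cells, then the refinement (\ref{eq:cr}) with these features does not distinguish the two graphs.
\end{lemma}
\begin{proof}
By induction, $\chi^t(v)$ depends only on the cell of $v$, and not on the graph.
\end{proof}

\subsection{Twisting the Wires}\label{app:twist}
Let $m\ge3$, and let $\varphi_1,\dots,\varphi_m$ be nonzero probes that vanish on $1$ and $\lambda$. Take their wires $B_1,\dots,B_m$ from Lemma~\ref{lem:wire} with $\eta=1/m$. Identify all terminals $\alpha$, identify all terminals $\beta$, and keep the other indices disjoint. Let $I$ be the resulting index set, possibly enlarged by some \emph{spare} indices. Extend each $B_j$ by zero to $I\times I$. The matrix $\sum_j|B_j|$ has row sums below $1$, and $B_j(\alpha,\beta)=0$ for all $j$.

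Fix a small rational $\gamma\ge0$. If $\gamma=0$, we use no spare indices. Define a symmetric stochastic matrix $B_0$ by $B_0(\alpha,\beta)=0$ and
\[
B_0(x,y)=\gamma+\sum_{j=1}^m|B_j(x,y)|\qquad\text{for all other pairs }x\ne y,
\]
with the diagonal chosen to make the row sums $1$. For small $\gamma$ we have $B_0(x,x)>\sum_j|B_j(x,x)|$.

Let $\Gamma=\{a\in\{\pm1\}^m:\prod_ja_j=1\}$ and $\Omega=I\times\Gamma$. For $\varepsilon\in\{\pm1\}^m$, put $\sigma_j(\beta)=\varepsilon_j$ and $\sigma_j(x)=1$ for $x\ne\beta$. Define
\[
P_{(x,a),(y,b)}=\frac1{|\Gamma|}\Big(B_0(x,y)+\sum_{j=1}^ma_jb_j\,\sigma_j(x)\sigma_j(y)\,B_j(x,y)\Big).
\]
We write $P_+$ for the case $\varepsilon=(1,\dots,1)$ and $P_-$ for $\varepsilon=(-1,1,\dots,1)$. Both matrices are rational, symmetric and stochastic, with entries at most $2/|\Gamma|\le1/2$. They are positive on each diagonal block $\{x\}\times\Gamma$. Their supports are connected and contain triangles.

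Since $m\ge3$, the maps $a\mapsto a_j$ are distinct nontrivial characters of $\Gamma$. In the basis of characters, $P$ is block diagonal. Its blocks are $B_0$, the conjugates of the $B_j$ by $\operatorname{diag}(\sigma_j)$, and zero blocks. Hence, if $f(0)=0$,
\begin{equation}\label{eq:twist}
|\Gamma|\,f(P)_{(x,a),(y,b)}=f(B_0)_{xy}+\sum_{j=1}^ma_jb_j\,\sigma_j(x)\sigma_j(y)\,f(B_j)_{xy}.
\end{equation}
Subtracting $f(0)$ from a filter shifts diagonal entries by a constant. It changes no other entry and no $\varphi_j(f)$. We therefore assume $f(0)=0$ in the computations of this subsection and the next two.

For a bank $F$, the \emph{$F$-profile} of $(\xi,\zeta)\in\Omega^2$ is $(\delta_{\xi\zeta},P_{\xi\zeta},(f(P)_{\xi\zeta})_{f\in F})$.

\begin{lemma}\textbf{(Hidden parity)}\label{lem:hidden}
Let $F$ be a bank and $x,y\in I$. Suppose that $\{x,y\}\ne\{\alpha,\beta\}$, or that some $\varphi_i$ vanishes on $F$. Then the multiset of $F$-profiles of $((x,a),(y,b))$, as $b$ ranges over $\Gamma$, is the same for all $a\in\Gamma$ and for both $P_+$ and $P_-$.
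\end{lemma}
\begin{proof}
By (\ref{eq:twist}), the profile depends on $a$ and $b$ only through their coordinatewise product $ab$, which ranges over $\Gamma$. If $x=y$, it does not depend on $\varepsilon$.

Let $x\neq y$. We claim that some $i$ satisfies $f(B_i)_{xy}=0$ for all $f\in F\cup\{\lambda\}$. If $\{x,y\}=\{\alpha,\beta\}$, this follows from (W2) and the hypothesis. Otherwise one of $x,y$ lies in at most one wire, and any other wire will do.

The profile is thus a function of the signs $a_jb_j\sigma_j(x)\sigma_j(y)$ with $j\ne i$, and this function does not depend on $\varepsilon$. As $b$ ranges over $\Gamma$, these signs take every value in $\{\pm1\}^{m-1}$ exactly once.
\end{proof}

\subsection{From Weights to Simple Graphs}\label{app:blowup}
Choose an integer $N$ such that $NP_+$ and $NP_-$ are integral. Let $K$ be a vector space over $\mathbb F_2$ with $N<|K|<\infty$. For each $w\in\{0,1/N,\dots,1\}$, fix a set $K_w\subseteq K\setminus\{0\}$ of size $Nw$. Let $\T=K^\Omega$. For $P=P_\pm$, define $G_\pm$ on the vertex set $\Omega\times\T$ by
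\[
(\xi,t)\sim(\zeta,t')\iff t(\zeta)+t'(\xi)\in K_{P_{\xi\zeta}}.
\]
This relation is symmetric and has no loops. Every vertex has degree $N|\T|/|K|$. We call $\{\xi\}\times\T$ the \emph{fiber} over $\xi$, and we write $\dist_P$ for the distance in the support of $P$.

\begin{lemma}\textbf{(Removing weights)}\label{lem:blow}
The graphs $G_\pm$ are admissible and have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The matrix $\bM$ acts as $P$ on functions that are constant on fibers. On their orthogonal complement it has norm at most $1/2$.
\item If $P_{\xi\zeta}=0$, then every pair $(v,u)$ over $(\xi,\zeta)$ has $f(\bM)_{vu}=f(P)_{\xi\zeta}/|\T|$ and $\dist(v,u)=\dist_P(\xi,\zeta)$.
\item Fix a bank $F$ and a vertex $v$ over $\xi$, and let $u$ range over the fiber of $\zeta$. If $\zeta\ne\xi$, the multiset of values $c_F(v,u)$ is determined by the $F$-profile of $(\xi,\zeta)$. The multiset of pairs $(c_F(v,u),\dist(v,u))$ is determined by this profile and $\dist_P(\xi,\zeta)$. If $\zeta=\xi$, both are determined by the profile and the multiset of entries in row $\xi$ of $P$. These dependencies are the same for both graphs.
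\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Spectrum.} The characters of $\T$, each placed on a single fiber, form an orthogonal basis of functions. On the span of the trivial characters, $\bM$ acts as $P$. Adjacency to a fixed vertex constrains only one coordinate of a neighbor. So $\bM$ annihilates every character that is nontrivial in two or more coordinates.

The remaining basis functions are $e_{\xi,\zeta,\psi}(\xi',t)=\delta_{\xi\xi'}\psi(t(\zeta))$, where $\psi$ is a nontrivial character of $K$. Summing over neighbors gives
\[
\bM e_{\xi,\zeta,\psi}=\mu(P_{\xi\zeta},\psi)\,e_{\zeta,\xi,\psi},\qquad
\mu(w,\psi):=\frac1N\sum_{z\in K_w}\psi(z).
\]
Since $|\mu(w,\psi)|\le w$, this proves (a).

Let $f_{\rm e}$ and $f_{\rm o}$ be the even and odd parts of $f$. Then $f(\bM)e_{\xi,\zeta,\psi}=f_{\rm e}(\mu)e_{\xi,\zeta,\psi}+f_{\rm o}(\mu)e_{\zeta,\xi,\psi}$, also when $\xi=\zeta$. Put
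\[
E_f(w,z)=\sum_{\psi\ne1}f_{\rm e}(\mu(w,\psi))\psi(z),\qquad
O_f(w,z)=\sum_{\psi\ne1}f_{\rm o}(\mu(w,\psi))\psi(z).
\]
Expanding in the basis and using $f(0)=0$, we obtain
\begin{equation}\label{eq:blow}
\begin{aligned}
|\T|\,f(\bM)_{(\xi,t),(\zeta,t')}={}&f(P)_{\xi\zeta}+O_f\big(P_{\xi\zeta},t(\zeta)+t'(\xi)\big)\\
&+\delta_{\xi\zeta}\sum_{\rho\in\Omega}E_f\big(P_{\xi\rho},t(\rho)+t'(\rho)\big).
\end{aligned}
\end{equation}

\emph{Distances.} Consider a walk $\xi_0,\dots,\xi_k$ along positive entries of $P$, with $k\ge2$ and $\xi_{i-1}\ne\xi_{i+1}$ for $0<i<k$. It lifts to a walk between any prescribed vertices over $\xi_0$ and $\xi_k$. Indeed, the two edges at an intermediate vertex constrain different coordinates of that vertex. Triangles lift for the same reason, so $G_\pm$ is not bipartite.

Every walk in $G_\pm$ projects to a walk along positive entries of $P$. If $\xi\ne\zeta$, it follows that nonadjacent vertices over $\xi$ and $\zeta$ are at distance $\max\{2,\dist_P(\xi,\zeta)\}$. Here, when $P_{\xi\zeta}>0$, we lift the walk $\xi,\xi,\zeta$.

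Two distinct nonadjacent vertices $(\xi,t)$ and $(\xi,t')$ have a common neighbor if and only if $t(\rho)+t'(\rho)\in K_{P_{\xi\rho}}+K_{P_{\xi\rho}}$ for some $\rho$. Otherwise they are at distance $3$, as we see by first stepping to another fiber. In particular, $G_\pm$ is connected.

\emph{Conclusion.} If $P_{\xi\zeta}=0$, then $\xi\ne\zeta$ and $O_f(0,\cdot)=0$, which gives (b). For (c), write $v=(\xi,t)$ and $u=(\zeta,t')$. If $\zeta\ne\xi$, the features depend only on the stated data and on $t(\zeta)+t'(\xi)$, which is uniform on $K$. If $\zeta=\xi$, they depend only on the profile, on $t(\xi)+t'(\xi)$, and on the multiset $\ms{(P_{\xi\rho},t(\rho)+t'(\rho)):\rho\ne\xi}$. The coordinates of $t+t'$ are independent and uniform, which gives the claim.
\end{proof}

We partition the vertices of $G_\pm$ into the cells $C_x=\{x\}\times\Gamma\times\T$ for $x\in I$.

\begin{corollary}\label{cor:balanced}
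Under the hypothesis of Lemma~\ref{lem:hidden}, $c_F$ is balanced on $(C_x,C_y)$. For every filter $f$, the entry $f(\bM)_{vv}$ depends only on the cell of $v$ and is the same in both graphs.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:hidden} with the empty bank, the multiset of entries in row $(x,a)$ of $P_\pm$ depends only on $x$. The first claim now follows from Lemmas~\ref{lem:hidden} and~\ref{lem:blow}(c). For the second, take $y=x$ and $F=\{f\}$, and use the self indicator.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{app:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For each $i$, choose $\varphi_i\in F_i^\perp$ that does not vanish on all of $F'$. Repeat probes if necessary, so that there are $m\ge3$ of them. A real vector space is not a finite union of proper subspaces, so some $g\in\spn F'$ has $\varphi_j(g)\ne0$ for all $j$. Build $G_\pm$ with $k$ spare indices and a small $\gamma>0$.

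(i) By Corollary~\ref{cor:balanced}, each $c_{F_i}$ is balanced on all pairs of cells, and the diagonal data depend only on the cells. Since $\gamma>0$, distinct states $(x,a)$ and $(y,b)$ have $\dist_P=2$ if $\{x,y\}=\{\alpha,\beta\}$ and $\dist_P=1$ otherwise. By Lemma~\ref{lem:blow}(c), the pair $(c_{F_i},\dist)$ is balanced as well.

As $\gamma\to0$ the spare indices become isolated, so at least $k$ eigenvalues of $B_0$ tend to $1$. For small $\gamma$ they exceed $\max\{1/2,\|B_1\|,\dots,\|B_m\|\}$, which is below $1$ by (W1). By Lemma~\ref{lem:blow}(a) and the block form of $P$, all eigenvectors of $\bM$ above this threshold are pulled back from $B_0$. The Laplacian is a multiple of $\mathbf I-\bM$. So the required eigenprojection entries depend only on the cells and are the same in both graphs. Lemma~\ref{lem:cells} now gives (i).

(ii) By Corollary~\ref{cor:balanced}, the two graphs have the same multiset of entries of $g(\bM)$ on $C_x\times C_y$ whenever $\{x,y\}\ne\{\alpha,\beta\}$. Put $g_j=g(B_j)_{\alpha\beta}$, which is nonzero for $j\ge1$ by (W2). By (\ref{eq:twist}) and Lemma~\ref{lem:blow}(b), the entries on $C_\alpha\times C_\beta$ are distributed as
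\[
\frac{1}{|\Gamma||\T|}\Big(g(B_0)_{\alpha\beta}+\sum_{j=1}^m\varepsilon_ja_jg_j\Big),\qquad a\text{ uniform in }\Gamma.
\]
The indicator of $\Gamma$ in $\{\pm1\}^m$ is $(1+\prod_ja_j)/2$. Therefore
\[
\frac1{|\Gamma|}\sum_{a\in\Gamma}\exp\Big(\sum_j\varepsilon_ja_jg_j\Big)=\prod_j\cosh g_j+\prod_j\varepsilon_j\prod_j\sinh g_j .
\]
This takes different values for $G_+$ and $G_-$, so their multisets on $C_\alpha\times C_\beta$ differ. By symmetry of $\bM$, the block $C_\beta\times C_\alpha$ carries the same multiset as $C_\alpha\times C_\beta$. Hence the histograms differ.

On each block, $g(\bM)_{vv}+g(\bM)_{uu}-2g(\bM)_{vu}$ is an injective affine function of $g(\bM)_{vu}$, and it is the same function in both graphs. So the argument also applies to this quantity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that (b) fails for $F'_j$. Theorem~\ref{thm:sep} gives $\fF$-equivalent admissible graphs whose histograms of $c_{F'_j}$ differ. One round of $\fF'$ distinguishes them, so (a) fails. Thus (a) implies (b). Entrywise decoding (\ref{eq:decode}) shows that (b) implies (c).

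Assume (c), and let $\chi^t$ and $\chi'^t$ be the colors for $\fF$ and $\fF'$. The color $\chi^1(u)$ determines $d_u$. The color $\chi^2(u)$ also determines the sum of the degrees, and hence $\fm(u)$. We show by induction that $\chi'^t$ is a fixed function of $\chi^{t+2}$. This is clear for $t=0$. If it holds for $t$, then by (c) the color $\chi'^{t+1}(v)$ can be computed from $\chi^{t+2}(v)$ and the multisets $\ms{(\chi^{t+2}(u),c_{F_i}(v,u)):u\in\V}$. These data form $\chi^{t+3}(v)$. This proves the last assertion, and (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The claim for complete banks follows from (\ref{eq:decode}), because $\dist(v,u)=\min\{k\ge0:(\bM^k)_{vu}\ne0\}$.

For the first claim, we need nonzero probes $\varphi_i\in F_i^\perp$ of a common order $\ell$. This is immediate for one incomplete bank. For rational banks, choose $\ell$ larger than the degree of every polynomial that lies, on $[-1,1)$, in one of the finite-dimensional spaces $\spn(F_i\cup\{1,\lambda\})$. By the Span property, $\lambda^\ell\notin\hull(F_i\cup\{\lambda^2,\dots,\lambda^{\ell-1}\})$, which provides $\varphi_i$.

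Repeat probes so that $m\ge3$, and change signs so that $\varphi_j(\lambda^\ell)<0$ for all $j$. Build $G_\pm$ with $\gamma=0$. By Corollary~\ref{cor:balanced} and Lemma~\ref{lem:cells}, the graphs are $\fF$-equivalent, even with the diagonal data.

It remains to compare distances. Each edge $xy$ of the support of $B_0$ lies in exactly one wire $j$. The entry $P_{(x,a),(y,b)}$ is positive if and only if $a_jb_j\sigma_j(x)\sigma_j(y)$ has the sign of $B_j(x,y)$. Each set $\{x\}\times\Gamma$ is a clique. So for any $x\ne y$, the distance $\dist_P((x,a),(y,b))$ equals $\dist_{B_0}(x,y)$ if some geodesic from $x$ to $y$ lifts with endpoints $a$ and $b$. Otherwise it equals $\dist_{B_0}(x,y)+1$.

A geodesic that uses more than one wire lifts for all $a$ and $b$. To see this, lift it from both ends toward an index where it changes wires. There we must prescribe two different coordinates of an element of $\Gamma$, which is possible because $m\ge3$. A geodesic inside wire $j$ lifts if and only if $a_jb_j\sigma_j(x)\sigma_j(y)$ has the sign of the product of the entries of $B_j$ along it.

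Let $x\ne y$ and $\{x,y\}\ne\{\alpha,\beta\}$. Then at most one wire $j$ contains both indices. If there is one, the pair $(P,\dist_P)$ on this block is a function of $a_jb_j\sigma_j(x)\sigma_j(y)$. If there is none, the pair is constant. In both cases the rule does not depend on $\varepsilon$, so the multiset of values is the same for $P_+$ and $P_-$. On blocks with $x=y$, the pair itself does not depend on $\varepsilon$. By Lemma~\ref{lem:blow}(c), the two graphs have the same sum of distances over $C_x\times C_y$ whenever $\{x,y\}\ne\{\alpha,\beta\}$.

By (W3), there is exactly one geodesic from $\alpha$ to $\beta$ in each wire, and its sign is negative. Hence $\dist_P((\alpha,a),(\beta,b))$ equals $\ell+1$ if $ab=\varepsilon$, and $\ell$ otherwise. The case $ab=\varepsilon$ occurs for $P_+$. It does not occur for $P_-$, where $\varepsilon\notin\Gamma$. By Lemma~\ref{lem:blow}(b), $G_+$ has the larger Wiener index.
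\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}
Take $\Gamma$ with $m=3$, and let $\epsilon=\pm1$. The vertices are $\alpha_a,\beta_a$ for $a\in\Gamma$ and $w_1^s,w_2^s,y^s,z^s$ for $s=\pm1$. They form six cells, one for each of these symbols. The edges are
\[
\alpha_a\sim w_1^{a_1},\,w_2^{a_2},\,y^{a_3};\qquad y^s\sim z^s;\qquad \beta_b\sim w_1^{b_1},\,w_2^{b_2},\,z^{\epsilon b_3}.
\]
Both graphs are connected and contain $5$-cycles.

Let $s_0\equiv1$. For $j=1,2$, let $s_j$ take the values $a_j,s,b_j$ at $\alpha_a,w_j^s,\beta_b$. Let $s_3$ take the values $a_3,s,s,\epsilon b_3$ at $\alpha_a,y^s,z^s,\beta_b$. Set these three functions to zero elsewhere. The nonzero restrictions of $s_j$ to the cells span an $\bM$-invariant space, on which $\bM$ has a matrix $M_j$ that does not depend on $\epsilon$. The four spaces are orthogonal and have dimensions $6,3,3,4$, so they span all functions. Thus, for $v$ in cell $C$ and $u$ in cell $C'$,
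\[
(\bM^k)_{vu}=\frac1{|C'|}\sum_j s_j(v)s_j(u)\,(M_j^k)_{CC'},
\]
where $j$ runs over the spaces that meet both cells.

If $C=C'$, this expression does not involve $\epsilon$. Let $C\ne C'$, where $C$ and $C'$ are not the $\alpha$- and $\beta$-cells. Then at most one $j\ge1$ occurs, and $s_j$ takes each sign equally often on $C'$. On all these pairs of cells, the powers of $\bM$ are therefore jointly balanced, together with the indicators.

The $\alpha$- and $\beta$-cells are nonadjacent. In either direction, the entries of $\bM^k$ between them have the form
\[
c_0(k)+c_1(k)a_1b_1+c_2(k)a_2b_2+\epsilon\,c_3(k)a_3b_3 .
\]
The matrices $M_1,M_2,M_3$ are positively weighted paths with $2,2,3$ edges and zero diagonal. So $c_3(k)=0$ for even $k$, and $c_1(k)=c_2(k)=0$ for odd $k$. Each single power is thus balanced, and Lemma~\ref{lem:cells} gives the equivalence.

On the other hand, $c_1(2)$, $c_2(2)$ and $c_3(3)$ are positive. Between these two cells, $\bM^2$ and $\bM^3$ attain their maxima at a common pair if and only if $(1,1,\epsilon)\in\Gamma$, that is, if $\epsilon=1$. The joint histograms therefore differ. \qed

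\section{Related Works}\label{app:related}
\textbf{Refinement with pair features.} \citet{zhang2023} introduced color refinement with generalized distances, and \citet{ma2023} applied it to RRWP. \citet{lin2024} stated it for general adjacency functions and considered their rotation across layers.

\textbf{Comparing encodings.} \citet{black2024a} relate absolute and relative encodings and compare several specific ones. \citet{zhang2024} show that refinement with all eigenprojections bounds many distance-based models. They also show that processing eigenspaces in separate networks is weaker than processing them jointly, which is the closest precedent for Corollary~\ref{cor:dynamic}. In our setting the banks may exchange vertex states after every layer. \citet{flora2026} compare truncated encodings. Some individual separations in Section~\ref{sec:design} overlap with this literature or follow from standard gadgets. Our contribution is the necessary and sufficient criterion for arbitrary banks and designs.

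\textbf{Spectral invariants.} The full eigenprojection invariant goes back to \citet{furer2010}, and its relation to the Weisfeiler--Leman hierarchy was studied by \citet{rattan2023} and \citet{arvind2024}. \citet{gai2025} characterize its refinement by homomorphism counts from trees whose edges are replaced by parallel paths. That description motivates our use of parallel wires.

\textbf{Tools.} The parity group and the twist are due to \citet{cai1992}. The realization of totally real algebraic numbers as eigenvalues of rational symmetric matrices is classical \citep{krakowski1958}, and Lemmas~\ref{lem:bases} and~\ref{lem:sym} are standard. The tensor product in Lemma~\ref{lem:dil} is the noise operator on the Boolean cube \citep{odonnell2014}. Giving each vertex one coordinate for every possible neighbor, as in Appendix~\ref{app:blowup}, resembles the valuation construction of \citet{hubicka2022}.

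\end{document}
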